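# CROP: Outlier-Robust Learning of Well-Conditioned Nonparanormal Models with Dimension-Free Error in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonparanormal, or Gaussian copula, model extends the Gaussian graphical model to unknown marginal distributions. It is usually fitted through a rank transformation. Outliers bias this transformation in all $p$ coordinates at once, so the error can grow with $p$ even if they are removed afterwards. We propose CROP (**C**opula **R**eweighting by convex **OP**timization), a polynomial-time estimator whose error does not grow with $p$. We assume continuous marginals, a latent correlation matrix with eigenvalues in $[1/M,M]$, and an adversary who replaces a fraction $\varepsilon\le\varepsilon_0(M)$ of the observations. From $\tilde O(p^2/\varepsilon^2)$ observations, CROP estimates the latent correlation and precision matrices with Frobenius error $O(\varepsilon\log(1/\varepsilon))$. This matches the best polynomial-time error known for Gaussian data. From $\tilde O(Jp^2/\varepsilon^3)$ observations, it learns the joint distribution with total variation error $O(\varepsilon\log^3(1/\varepsilon))$ on every grid with $J$ intervals per axis. The same bound holds in unrestricted total variation under a regularity condition satisfied by all log-concave marginals. The constants depend only on $M$, and both errors are optimal up to powers of $\log(1/\varepsilon)$.

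**Keywords:** Nonparanormal, Gaussian graphical model, Adversarial contamination, Precision matrix, Total variation, Semidefinite programming

## 1. Introduction

Graphical models are used to describe dependence in neuroimaging, genomics and finance. Data in these fields often depart from normality in two ways: the individual variables are skewed or heavy-tailed, and some observations are corrupted. Rank transformations address the first problem and robust estimators address the second.

A natural strategy is to apply one after the other. The DROP method of Shen et al. (2026) converts each variable to normal scores and then fits all nodewise regressions jointly, with a penalty motivated by distributionally robust optimization. Its aim is a reliable precision matrix under general contamination. Its error bounds, however, assume Gaussian regression noise and do not involve the fraction of outliers. Algorithmic robust statistics does provide contamination bounds that are free of the dimension, but for parametric families such as the Gaussians (Diakonikolas et al., 2019).

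An example shows why the two remedies cannot simply be composed. Let $\Sigma$ consist of $p/2$ diagonal blocks of size two, each with unit variances and correlation $1/2$. Consider the leverage contamination $(1-\varepsilon)\mathcal N(0,\Sigma)+\varepsilon\mathcal N(0,100\Sigma)$ used by Shen et al. With unlimited data, the normal-score transformation is
$$g(x)=\Phi^{-1}\{(1-\varepsilon)\Phi(x)+\varepsilon\Phi(x/10)\},$$
which is not affine. Suppose that an oracle deletes every outlier after the transformation. If $g_m$ are the orthonormal Hermite coefficients of $g$, the correlation within each block is then
$$\frac{\sum_{m\ge1}g_m^2\,2^{-m}}{\sum_{m\ge1}g_m^2}=\frac12-c(\varepsilon),\qquad c(\varepsilon)>0 .$$
The Frobenius error of the correlation matrix is therefore $c(\varepsilon)\sqrt p$. Moreover, the model with the contaminated marginals and the *true* $\Sigma$ differs from the truth in each of $p/2$ independent blocks, so its total variation error tends to one.

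This raises three questions. (i) Can the dependence structure be estimated in polynomial time with dimension-free error when the marginals are unknown? (ii) How do the errors of the $p$ marginal estimation tasks combine in the joint distribution? (iii) Can the whole distribution be learned with error close to $\varepsilon$?

We answer them for continuous marginals, latent eigenvalues in $[1/M,M]$ and $\varepsilon\le\varepsilon_0(M)$, with constants depending only on $M$.

- **Dependence structure.** With $\tilde O(p^2/\varepsilon^2)$ observations, the precision matrix is estimated with Frobenius error $O(\varepsilon\log(1/\varepsilon))$ (Theorem 2). No sparsity or moment condition is needed.
- **Aggregation of marginal errors.** One norm of the $p$ marginal errors controls the joint total variation distance, with no factor depending on $p$ (Proposition 1).
- **Joint distribution.** With $\tilde O(Jp^2/\varepsilon^3)$ observations, the distribution is learned with error $O(\varepsilon\log^3(1/\varepsilon))$ on all grids of resolution $J$, and in total variation if the marginals are $J$-regular (Theorem 3).

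To our knowledge, these are the first polynomial-time guarantees for the nonparanormal model whose Frobenius and total variation errors under contamination are independent of the dimension.

Section 2 reviews earlier work and Section 3 develops the methodology. Section 4 states the guarantees, Section 5 gives the algorithm, and Section 6 discusses limitations. The proofs are in the Appendix.

## 2. Background and Related Work

### 2.1 Nonparanormal Graphical Models

Let $F=(F_1,\dots,F_p)$ be continuous distribution functions and let $\Sigma$ be a positive definite correlation matrix. The nonparanormal law $P_{F,\Sigma}$ (Liu et al., 2009) is the law of
$$X=\big(F_1^{-1}(\Phi(Z_1)),\dots,F_p^{-1}(\Phi(Z_p))\big),\qquad Z\sim\mathcal N(0,\Sigma).$$
Its conditional independence graph is the off-diagonal support of $K=\Sigma^{-1}$. The family contains all nondegenerate Gaussians and all products of continuous distributions.

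Liu et al. (2012a) and Xue and Zou (2012) estimate $\Sigma$ from rank correlations, and Loh and Tan (2018) analyze such estimators under contamination. These methods estimate one correlation at a time, so their biases can accumulate. If the outliers in the example above are drawn from $\mathcal N(0,I)$, Kendall's tau is attenuated in every block, and the Frobenius error again grows as $\sqrt p$.

### 2.2 Robust Estimation with Dimension-Free Error

For Gaussian data, the statistical cost of contamination is of order $\varepsilon$ (Chen et al., 2018). Efficient high-dimensional estimators began with Lai et al. (2016) and Diakonikolas et al. (2019). The best polynomial-time error for an unknown covariance under adversarial replacement is $O(\varepsilon\log(1/\varepsilon))$ (see also Kothari et al., 2022). Statistical query lower bounds suggest that it cannot be improved (Diakonikolas et al., 2017).

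For binary product distributions, the total variation error $\tilde O(\sqrt\varepsilon)$ of Diakonikolas et al. (2019) was improved to $O(\varepsilon\log(1/\varepsilon))$ by Arulandu et al. (2025). Dimension-free results also exist for high-temperature Ising models (Diakonikolas et al., 2021) and elliptical scatter matrices (Novikov, 2025). None of these families combines unknown dependence with $p$ unknown marginal functions.

### 2.3 Sources of the Techniques

Several of our steps adapt earlier ideas. Arulandu et al. (2025) relax a class of test functions tailored to total variation between binary products, and our test class plays the same role. Recomputing a reference covariance from the current fit appears in Diakonikolas et al. (2021). The smoothing of signs in Lemma 4 is from Barber and Kolar (2018). The Gaussian rounding in Lemma 6 follows Depersin and Lecué (2022) and Diakonikolas et al. (2020). Lemma 7 is a resilience argument in the style of Zhu et al. (2022). Our weights on pairs of observations are a simple form of the lifting in Kothari et al. (2018).

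The main new ingredients are Proposition 1, a convex initialization normalized by its own marginal estimate, and the joint estimation of the marginals of dependent coordinates.

## 3. The CROP Methodology

### 3.1 Model Overview

Fix $M\ge2$ and $p\ge 2$. Let $\mathcal C_M$ be the convex set of correlation matrices with $M^{-1}I\preceq\Sigma\preceq MI$. We write $\ell=\log(1/\varepsilon)$. The letter $C$ denotes constants that depend only on $M$ and may change from line to line.

CROP reverses the usual order of estimation. It first estimates $\Sigma$ from signs of differences of observations, whose law does not involve $F$. It then uses the fitted dependence to detect outliers that distort the marginals. Within each stage, all coordinates share one weight vector on the data.

### 3.2 Aggregating the Marginal Errors

The marginal errors must be combined in a suitable norm. Between two product distributions at total variation distance $\varepsilon$, the sum of the marginal total variation distances can be of order $\varepsilon\sqrt p$. The Euclidean norm of the marginal Hellinger distances can be of order $\sqrt\varepsilon$. Neither can therefore be reduced to order $\varepsilon$. We use
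$$\Delta(F',F)=\sup\Big\{\sum_{k}\int h_k\,d(F_k'-F_k):\ \max_k\|h_k\|_\infty\le1,\ \ \sum_k\int h_k^2\,dF_k\le1\Big\}.$$

**Proposition 1 (Stability in the marginals).** *Let $\Sigma\in\mathcal C_M$, and let $F,F'$ be continuous marginals with $\Delta(F',F)\le\delta$, where $0<\delta\le e^{-2}$. Then*
$$\mathrm{TV}(P_{F,\Sigma},P_{F',\Sigma})\le C\delta\sqrt{\log(1/\delta)} .$$

The proof is in Appendix B.

### 3.3 The Reweighting Programs

Given feature vectors $y_1,\dots,y_N\in\mathbb R^D$, let $\mathcal W$ be the set of probability vectors with $w_i\le1/\{(1-10\varepsilon)N\}$. Put
$$\mu_w=\sum_iw_iy_i,\qquad S_w(\nu)=\sum_iw_i(y_i-\nu)(y_i-\nu)^\top .$$
For $a\in[0,\infty)^D$, the finite-dimensional version of $\Delta$ is the norm
$$\|v\|_a=\max_{h\in\mathcal H(a)}\langle h,v\rangle,\qquad \mathcal H(a)=\Big\{h:\ \|h\|_\infty\le1,\ \sum_ca_ch_c^2\le1\Big\}.$$
For $h\in\mathcal H(a)$, the matrix $hh^\top$ lies in
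$$\mathcal G(a)=\Big\{G\succeq0:\ \max_cG_{cc}\le1,\ \sum_ca_cG_{cc}\le1\Big\}.$$
For a symmetric matrix $A$, define the convex, subadditive function
$$\rho_a(A)=\max_{G\in\mathcal G(a)}\langle G,A\rangle=\min\Big\{\alpha+\sum_cr_c:\ \alpha\ge0,\ r\ge0,\ A\preceq\operatorname{diag}(\alpha a+r)\Big\}.\tag{1}$$
The equality is semidefinite duality, as both programs are strictly feasible. For $a=\mathbf 1$, the norm is Euclidean and $\rho_{\mathbf 1}(A)=\max\{\lambda_{\max}(A),0\}$.

**Refinement.** Let $P_0$ be a reference law for the feature vector, with mean $\nu$ and covariance $\Gamma$. The routine $\mathrm{Refine}(a,P_0)$ minimizes $\rho_a(S_w(\nu)-\Gamma)$ over $w\in\mathcal W$ and returns $\mu_w$.

**Initialization.** At the start there is no reference law, so we weight pairs of observations. Let $\Omega$ be the polytope of symmetric nonnegative $N\times N$ matrices $\omega$ of total mass one whose row sums $w_i$ satisfy
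$$\omega_{ij}\le \frac{w_i}{(1-10\varepsilon)N}\quad\text{for all }i,j .$$
Summing over $i$ shows that $w\in\mathcal W$. The matrix
$$V_\omega=\frac12\sum_{i,j}\omega_{ij}(y_i-y_j)(y_i-y_j)^\top$$
is linear in $\omega$ and will stand in for the weighted covariance.

## 4. Statistical Properties of CROP

**Assumption 1 (Model).** The clean observations are $n$ independent draws from $P_{F,\Sigma}$, with continuous marginals and $\Sigma\in\mathcal C_M$.

**Assumption 2 (Contamination).** An adversary inspects the clean sample and replaces at most $\varepsilon n$ observations arbitrarily. Here $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is a sufficiently small constant depending only on $M$.

The estimator is Algorithm 1 of Section 5. It is given $M$ and $\varepsilon$. Throughout, $\beta\in(0,1)$.

### 4.1 Learning the Dependence Structure

**Theorem 2.** *Under Assumptions 1 and 2, suppose that*
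$$n\ge C\{p^2+\log(1/\beta)\}\,\varepsilon^{-2}\ell^4 .$$
*Steps 1 and 2 of Algorithm 1 run in time polynomial in $n$ and return $\hat\Sigma\in\mathcal C_M$. With probability at least $1-\beta$, this matrix and $\hat K=\hat\Sigma^{-1}$ satisfy the following.*

*(i) (Frobenius error.)* $\ \|\hat\Sigma-\Sigma\|_F+\|\hat K-K\|_F\le C\varepsilon\log(1/\varepsilon)$.

*(ii) (Edge errors.) For any $\theta>0$, select the pairs with $|\hat K_{jk}|>\theta/2$. The number of selected non-edges, plus the number of unselected edges with $|K_{jk}|\ge\theta$, is at most $C\varepsilon^2\ell^2/\theta^2$.*

**Remark 1.** The proof uses only the law of the sign vector of a difference of two observations. The difference of two independent copies of an elliptical vector is elliptical with the same shape. Hence (i) also holds for transelliptical models (Liu et al., 2012b) with continuous marginals and shape matrix in $\mathcal C_M$, including $t$-copulas.

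### 4.2 Learning the Joint Distribution

An arbitrary continuous distribution cannot be learned in total variation, even when $p=1$ and there are no outliers. We therefore give two statements. For an integer $J\ge1$, partition each axis into at most $J$ intervals, which gives a grid of at most $J^p$ cells. Let $\mathrm{TV}_J$ be the supremum, over all such grids, of the total variation distance between the cell probabilities. The bound on $\mathrm{TV}_J$ needs no further assumption. The bound on $\mathrm{TV}$ uses the following one.

**Assumption 3 ($J$-regular marginals).** Each $F_k$ has a density $f_k$. For every $\eta\in(0,1/4)$, this density is positive on $[F_k^{-1}(\eta),F_k^{-1}(1-\eta)]$, and $\log f_k$ has variation at most $J\log(1/\eta)$ on that interval.

**Remark 2.** Every log-concave density is $2$-regular. Indeed, $f\circ F^{-1}$ is then concave, so on $[\eta,1-\eta]$ it is at least $\eta$ times its supremum. Heavy tails are also allowed: the Cauchy law has $f(F^{-1}(s))=\sin^2(\pi s)/\pi$ and is $4$-regular.

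**Theorem 3.** *Under Assumptions 1 and 2, fix $J\ge1$ and suppose that*
$$n\ge C\Big\{\frac{Jp^2}{\varepsilon}+\log\frac1\beta\Big\}\,\varepsilon^{-2}\log^6\frac{Jp}{\varepsilon}.$$
*Algorithm 1 runs in time polynomial in $n$ and returns a nonparanormal law $\hat P=P_{\hat F,\hat\Sigma}$. With probability at least $1-\beta$, the following hold.*

*(i) (Arbitrary continuous marginals.)* $\ \mathrm{TV}_J(\hat P,P_{F,\Sigma})\le C\varepsilon\log^3(1/\varepsilon)$.

*(ii) (Regular marginals.) If Assumption 3 also holds, then* $\mathrm{TV}(\hat P,P_{F,\Sigma})\le C\varepsilon\log^3(1/\varepsilon)$.

**Remark 3.** An error of order $\varepsilon$ is unavoidable in both theorems. The law $\mathcal N(0,I)$ and the normal law with a single correlation $\varepsilon/4$ are within total variation $\varepsilon/2$, so an adversary can confound them. For $M\ge3$, order $p^2$ observations are needed for small total variation error even with clean Gaussian data (Devroye et al., 2020, Section 3.2). We do not claim that the factor $\varepsilon^{-3}$ in the sample size is optimal.

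**Remark 4.** Adding independent uniform noise turns a product distribution on $\{1,\dots,J\}^p$ into a nonparanormal law with $\Sigma=I$. Part (i) thus covers product distributions over any finite alphabet. For Gaussians and for binary products, the results cited in Section 2.2 have a smaller power of the logarithm.

The proofs of Theorems 2 and 3 are in Appendices E and F.

## 5. Computational Algorithm

**Algorithm 1 (CROP).** *Input:* observations $x_1,\dots,x_n$ and parameters $\varepsilon,M,J$.

1. **Initialize the correlations.** Form the sign features of Section 5.1. Minimize $\rho_{\mathbf 1}(V_\omega)$ over $\Omega$, and set $\hat\Sigma=\Pi(\mu_w)$.
2. **Refine the correlations.** Repeat $\lceil2\ell\rceil$ times: let $P_0$ be the law of the sign features under $\hat\Sigma$, and set $\hat\Sigma\leftarrow\Pi(\mathrm{Refine}(\mathbf 1,P_0))$.
3. **Initialize the marginals.** Form the bin features of Section 5.2. Minimize $\rho_{\mathbf 0}\{V_\omega-C_0\operatorname{diag}(\mu_w)\}$ over $\Omega$, and set $\hat\pi=\mu_w$. The constant $C_0=C_0(M)$ is fixed in Appendix F.
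4. **Refine the marginals.** Repeat $\lceil2\ell\rceil$ times: let $P_0$ be the law of the bin features under $P_{F[\hat\pi],\hat\Sigma}$, and set $\hat\pi\leftarrow\mathrm{Refine}(\hat\pi,P_0)$.

*Output:* $\hat\Sigma$, $\hat K=\hat\Sigma^{-1}$ and $\hat F=F[\hat\pi]$.

### 5.1 Sign Features

For $i\le N=\lfloor n/2\rfloor$, let $s_i=\operatorname{sign}(x_{2i}-x_{2i-1})$, with $\operatorname{sign}(0)=1$, and let $y_i=(s_{ij}s_{ik})_{j<k}$. For a clean pair, $s_i$ has the law of $\operatorname{sign}(Z)$. The feature vector then has mean $\mu=(\tfrac2\pi\arcsin\Sigma_{jk})_{j<k}$.

Define $\Pi(v)$ as the Frobenius projection onto $\mathcal C_M$ of the symmetric matrix with unit diagonal and off-diagonal entries $\sin(\tfrac\pi2v_{jk})$. Projection onto a convex set is a contraction, so
$$\|\Pi(v)-\Sigma\|_F\le3\|v-\mu\|_2.\tag{2}$$

### 5.2 Bin Features

Let $B=\lceil Jp\,\varepsilon^{-1}\log(p/\varepsilon)\rceil$. On each axis, place knots at the observed order statistics whose ranks are multiples of $\lceil n/B\rceil$, at the largest observation, and one unit below the smallest. The knots cut the axis into at most $B+3$ *bins*, open on the left and closed on the right. The two unbounded bins contain no observation.

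For $i\le N=n$, let $y_i\in\{0,1\}^D$ indicate the bin of $x_i$ on each axis, so that $D\le p(B+3)$. Every weighted mean $\hat\pi$ of these vectors consists of $p$ probability vectors. The marginals $F[\hat\pi]$ spread the mass $\hat\pi_c$ uniformly over bin $c$.

### 5.3 Running Time

Each program minimizes a convex function over an explicit polytope. The function is evaluated by the semidefinite program (1) and has a polynomially bounded Lipschitz constant. The ellipsoid method therefore reaches additive accuracy $\varepsilon$ in polynomial time (Grötschel et al., 1988), and it also computes $\Pi$ to this accuracy.

The entries of $\nu$ and $\Gamma$ are given by Gaussian integrals in dimension at most four, which quadrature computes to inverse-polynomial accuracy. Since $|G_{cc'}|\le1$ on $\mathcal G(a)$, this accuracy suffices to change the objectives by at most $\varepsilon$. All these additive errors are absorbed in the constants below.

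## 6. Discussion

When the latent spectrum is bounded, unknown marginals do not change the order of the best known polynomial-time error for the precision matrix. They cost at most two further logarithms for the joint distribution. The example in Section 1 shows that this requires removing outliers while the marginals are being estimated.

The results have three limitations. First, the constants and the admissible contamination level depend on $M$, whereas the Gaussian theory needs no spectral bound. We do not know whether Theorem 3 holds without one, and models with pervasive factors are not covered. Second, the sample size is at least quadratic in $p$, and sparsity of the graph is not used. Third, we have not optimized the constants or the running time, and we report no experiments.

## Appendix A. Standard Facts

For a random variable, $\|\cdot\|_{L^q}$ is its $L^q$ norm, with $q\ge1$. We write $\varphi$ for the standard normal density. Let $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma\in\mathcal C_M$. The $2\times2$ principal submatrices show that $|\Sigma_{jk}|\le1-1/M$ for $j\ne k$.

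**(F1)** For nonnegative measurable $f_k$, one has $\mathbb E\prod_kf_k(Z_k)\le\prod_k\{\mathbb Ef_k(Z_k)^M\}^{1/M}$. This uses only $\Sigma\preceq MI$ and the unit diagonal (Chen et al., 2015, Theorem 1).

**(F2)** The orthonormal Hermite polynomials satisfy $\mathbb E H_m(Z_j)H_{m'}(Z_k)=\Sigma_{jk}^m\mathbb 1\{m=m'\}$ and $H_m'=\sqrt mH_{m-1}$. By the Schur product theorem, every entrywise power of $\Sigma$ with exponent $m\ge1$ is at most $MI$. Hence, for square-integrable $f_k$,
$$\operatorname{Var}\sum_kf_k(Z_k)\le M\sum_k\operatorname{Var}f_k(Z_k).\tag{3}$$

**(F3)** For a standard Gaussian vector $g$ and Lipschitz $f$, one has $\operatorname{Var}f(g)\le\mathbb E\|\nabla f\|_2^2$ and $\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla f\|_2\big\|_{L^q}$ (Pisier, 1986).

**(F4)** Let $\xi$ have independent centred coordinates bounded by $2$. Then $\|\langle v,\xi\rangle\|_{L^q}\le C\sqrt q\|v\|_2$. If $A$ has zero diagonal, then $\|\xi^\top A\xi\|_{L^q}\le Cq\|A\|_F$. These are the Hoeffding and Hanson–Wright inequalities (Vershynin, 2018).

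**(F5)** For any real matrix $(b_{ij})$ and unit vectors $u_i,v_j$, Grothendieck's inequality gives $\sum b_{ij}\langle u_i,v_j\rangle\le2\max\sum b_{ij}s_it_j$, where the maximum is over signs $s_i,t_j$ (Vershynin, 2018).

**(F6)** Consider the largest deviation between empirical and true probabilities over a class of sets, based on $N$ independent draws. If the class has VC dimension $v$, the deviation is at most $C\sqrt{\{v+\log(1/\beta)\}/N}$ with probability $1-\beta$ (Devroye and Lugosi, 2001). If the class cuts at most $\mathsf S$ subsets from any $N$ points, the deviation exceeds $s$ with probability at most $8\mathsf Se^{-Ns^2/32}$ (Devroye et al., 1996, Theorem 12.5).

## Appendix B. Proof of Proposition 1

We move the marginals along a straight line and bound the $L^1$ norm of the score. The form of this score is classical (Klaassen and Wellner, 1997). For a collection $u=(u_1,\dots,u_p)$ of functions on $\mathbb R$, write
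$$[u]_q=\Big(\sum_k\int|u_k|^q\varphi\Big)^{1/q}.$$

**Step 1: the dependence operator.** Put $\zeta=(K-I)Z$ and $\mathsf Tu=\sum_ku_k(Z_k)\zeta_k$. We claim that
$$\|\mathsf Tu\|_{L^q}\le C[u]_q\qquad(1\le q\le2).\tag{4}$$
The covariance of $\zeta$ is $\Psi=K-2I+\Sigma\preceq MI$. Also $\operatorname{Cov}(\zeta_k,Z_j)=(I-\Sigma)_{kj}$, so $\zeta_k$ is independent of $Z_k$. The triangle inequality gives (4) for $q=1$.

For $q=2$ it suffices to treat polynomials $u_k$. Integrating by parts twice gives
$$\mathbb E(\mathsf Tu)^2=\sum_{j,k}\Psi_{jk}\,\mathbb E\,u_j(Z_j)u_k(Z_k)+\sum_{j\ne k}\Sigma_{jk}^2\,\mathbb E\,u_j'(Z_j)u_k'(Z_k).$$
All other derivative terms vanish because $\operatorname{Cov}(\zeta_k,Z_k)=0$. The first sum is at most $M[u]_2^2$. If $u_{km}$ are the Hermite coefficients of $u_k$, the second sum equals
$$\sum_{m\ge1}\sum_{j\ne k}\Sigma_{jk}^2\;m\Sigma_{jk}^{m-1}\;u_{jm}u_{km}.$$
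Now $m|\Sigma_{jk}|^{m-1}\le\sum_{i=0}^{m-1}(1-1/M)^i\le M$, and $\sum_k\Sigma_{jk}^2=(\Sigma^2)_{jj}\le M$. Using $2|u_{jm}u_{km}|\le u_{jm}^2+u_{km}^2$, the second sum is at most $M^2[u]_2^2$. The Riesz–Thorin theorem gives (4) for the remaining $q$.

**Step 2: the transport operator.** Define
$$(\mathsf Hv)(z)=\frac1{\varphi(z)}\int_{-\infty}^zv\varphi\quad(z<0),\qquad(\mathsf Hv)(z)=-\frac1{\varphi(z)}\int_z^\infty v\varphi\quad(z\ge0),$$
and apply $\mathsf H$ to collections coordinatewise. Let $\vartheta=1-1/q>0$. For $z,s\ge0$ we have $\varphi(z+s)/\varphi(z)\le e^{-s^2/2}$, so
$$|\mathsf Hv(z)|\,\varphi(z)^{1/q}\le\int_0^\infty e^{-\vartheta s^2/2}\,|v(z+s)|\,\varphi(z+s)^{1/q}\,ds .$$
The negative half-line is symmetric. Minkowski's inequality gives
$$[\mathsf Hv]_q\le2\vartheta^{-1/2}[v]_q.\tag{5}$$

**Step 3: splitting the perturbation.** Transform coordinate $k$ by $(F_k+F_k')/2$. This monotone map is almost surely invertible under both laws, so it preserves the copula, $\Delta$ and total variation. We may thus assume that $F_k$ and $F_k'$ have densities $f_k^0$ and $f_k^1$ on $(0,1)$ with $f^0_k+f^1_k=2$.

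Let $d_k=f^1_k-f^0_k$ and $A_k=\{|d_k|>2\delta f_k^0\}$. Set $h_k=\operatorname{sign}(d_k)$ on $A_k$ and $h_k=d_k/(2\delta f^0_k)$ elsewhere. With $\sigma^2=\sum_k\int h_k^2f_k^0$, the definition of $\Delta$ gives
$$2\delta\sigma^2\le\sum_k\int h_kd_k\le\delta\max(1,\sigma).$$
Hence $\sigma\le1$, and the middle term is at most $\delta$. It follows that
$$\sum_k\int_{A_k}|d_k|\le\delta,\qquad\sum_k\int_{A_k^c}\frac{d_k^2}{f_k^0}\le2\delta^2.\tag{6}$$

**Step 4: the path.** For $0<t<1$, let $F^t_k$ have density $f_k^t=f_k^0+td_k$. This density is at least $2/\Lambda_t$, where $\Lambda_t=1/\min(t,1-t)$. The density of $P_{F^t,\Sigma}$ is
$$p_t(x)=(\det\Sigma)^{-1/2}e^{-z^\top(K-I)z/2}\prod_kf_k^t(x_k),\qquad z_k=\Phi^{-1}(F_k^t(x_k)).$$
Express $v_k=d_k/f_k^t$ as a function of $z_k$. Then $\int v_k\varphi=0$ and $\partial_tz_k=(\mathsf Hv_k)(z_k)$. Under $p_t$ the vector $z$ is $\mathcal N(0,\Sigma)$, and
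$$\partial_t\log p_t=\sum_kv_k(z_k)-\mathsf T\mathsf Hv .$$

Split $v=b+c$, where $b_k$ is the part of $v_k$ corresponding to $A_k$. By (6) and $f^t_k\ge(1-t)f_k^0$,
$$[b]_1\le\delta,\qquad\max_k\|b_k\|_\infty\le\Lambda_t,\qquad[c]_2\le\delta\sqrt{2\Lambda_t}.$$
Choose $q\in(1,2]$ with $\vartheta=1/\log(1/\delta)$. Then $[b]_q\le\delta^{1-\vartheta}\Lambda_t^\vartheta\le e\delta\sqrt{\Lambda_t}$.

Centring $b_k$ and $c_k$ separately and using (3) gives $\|\sum_kv_k(z_k)\|_{L^1}\le2[b]_1+\sqrt M[c]_2$. By (4) and (5),
$$\|\mathsf T\mathsf Hv\|_{L^1}\le C\vartheta^{-1/2}[b]_q+C[c]_2 .$$
Therefore $\int|\partial_tp_t|\,dx\le C\delta\sqrt{\Lambda_t\log(1/\delta)}$, and $\sqrt{\Lambda_t}$ is integrable on $(0,1)$.

Finally, as $t\downarrow0$, $p_t$ converges to the density $p_0$ of $P_{F,\Sigma}$ at $P_{F,\Sigma}$-almost every point. Dominated convergence gives $\int(p_0-p_t)_+\to0$. The same argument applies at $t=1$. Integrating over $t$ completes the proof. ∎

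## Appendix C. Tails of the Features

Let $Y$ be a finitely supported random vector with mean $\mu$. We call its law *$a$-tame* if
$$\|\langle h,Y-\mu\rangle\|_{L^q}\le Cq\qquad\text{for all }h\in\mathcal H(a)\text{ and }q\ge1.$$

**Lemma 4.** *Consider $P_{F,\Sigma}$ with $\Sigma\in\mathcal C_M$.*

*(i) For any fixed bins with probabilities $\pi$, the law of the bin features is $\pi$-tame.*

*(ii) The law of the sign features is $\mathbf 1$-tame.*

*Proof.* (i) We have $\langle h,Y-\pi\rangle=\sum_kf_k(Z_k)$, where the $f_k$ are centred, $|f_k|\le2$ and $\sum_k\mathbb Ef_k^2\le1$. Apply (F1) to $e^{\pm f_k/(2M)}$ and use $e^x\le1+x+x^2$ for $|x|\le1$. This gives
$$\mathbb E\exp\{\pm\langle h,Y-\pi\rangle/(2M)\}\le e^{1/(4M)},$$
which implies the moment bound.

(ii) Write $\langle h,Y\rangle=s^\top As$, where $s=\operatorname{sign}(Z)$ and $A$ is symmetric, with zero diagonal and $\|A\|_F\le1$. Represent
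$$Z=U+M^{-1/2}g',\qquad U=(\Sigma-I/M)^{1/2}g,$$
with $g,g'$ independent standard Gaussian vectors. The vector $m=\mathbb E[s\mid g]$ has coordinates $2\Phi(\sqrt MU_k)-1$. It has mean zero and is an $M$-Lipschitz function of $g$.

Applying the variance bound in (F3) to each coordinate of $Am$ gives $\mathbb E\|Am\|_2^2\le M^2$. Since $\|Am\|_2$ is $M$-Lipschitz in $g$, (F3) also gives $\big\|\,\|Am\|_2\big\|_{L^q}\le C\sqrt q$.

Given $g$, the vector $\xi=s-m$ has independent centred coordinates bounded by $2$. Decompose
$$s^\top As=\xi^\top A\xi+2\xi^\top Am+m^\top Am .$$
The first two terms have mean zero. By (F4), applied conditionally on $g$, their $L^q$ norms are at most $Cq$. The gradient of the third term in $g$ has norm at most $2M\|Am\|_2$. By (F3), its centred $L^q$ norm is at most $Cq$. ∎

## Appendix D. Analysis of the Reweighting Programs

This appendix is deterministic. Let $P$ be an $a$-tame law with mean $\mu$. For a centre $\nu$, write
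$$\tau_G(y)=(y-\nu)^\top G(y-\nu),\qquad S_P(\nu)=\mathbb E_P(Y-\nu)(Y-\nu)^\top .$$
We use the following condition on the data.

**(S)** At most $3\varepsilon N$ of the $y_i$ differ from clean vectors $y_i^\circ$, whose empirical law $P_N^\circ$ is within $\varepsilon/\ell^2$ of $P$ on every halfspace.

Every $w\in\mathcal W$ is within total variation $10\varepsilon$ of the uniform weights. Under (S), the weighted empirical law of the $y_i$ is therefore within $14\varepsilon$ of $P$ on every halfspace.

**Lemma 5.** *If $\|\nu-\mu\|_a\le1$ and $G\in\mathcal G(a)$, then $\|\tau_G^{1/2}\|_{L^q(P)}\le Cq$ for all $q\ge1$. In particular, $P(\tau_G>C\ell^2)\le\varepsilon^2$.*

*Proof.* It suffices to take $q>1$. Write $G_{cc'}=\langle v_c,v_{c'}\rangle$, so that $\tau_G(y)^{1/2}=\|\sum_c(y_c-\nu_c)v_c\|_2$. Let $q'$ be the conjugate exponent. By duality, there is a vector-valued function $u$ with $\big\|\,\|u\|_2\big\|_{L^{q'}}\le1$ such that
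$$\|\tau_G^{1/2}\|_{L^q}=\sum_{y,c}P(y)(y_c-\nu_c)\langle v_c,u(y)\rangle .$$
Normalize the vectors and apply (F5), followed by Hölder's inequality. The right side is then at most $2\|\langle h,Y-\nu\rangle\|_{L^q}$ for some $h$ with $h_c=\pm\|v_c\|_2$. This $h$ lies in $\mathcal H(a)$, which gives the moment bound. The tail bound is Markov's inequality with $q=2\ell$. ∎

**Lemma 6.** *Under (S), if $\|\nu-\mu\|_a\le1$, some $w\in\mathcal W$ satisfies $\rho_a\{S_w(\nu)-S_P(\nu)\}\le C\varepsilon\ell^2$.*

*Proof.* By the minimax theorem, it suffices to find for each $G\in\mathcal G(a)$ a vector $w\in\mathcal W$ with
$$\sum_iw_i\tau_G(y_i)\le\mathbb E_P\tau_G+C\varepsilon\ell^2 .$$
Draw $g\sim\mathcal N(0,G)$ and put $L_g(y)=\langle g,y-\nu\rangle$. For fixed $y$, this variable is $\mathcal N(0,\tau_G(y))$.

By Lemma 5 and the normal tail bound, $T=C\ell^{3/2}$ can be chosen so that $\mathbb E_gP(|L_g|>T)\le\varepsilon$. Condition (S) then gives $\mathbb E_gP_N^\circ(|L_g|>T)\le2\varepsilon$. If $\tau_G(y)>T^2$, then $|L_g(y)|>T$ with probability more than $0.3$. So at most $7\varepsilon N$ clean vectors have $\tau_G>T^2$.

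Let $w$ be uniform on the unaltered indices with $\tau_G(y_i)\le T^2$. Then $w\in\mathcal W$. Put $R=4\ell T^2$. Since $\mathbb E(\chi_1^2-4\ell)_+\le2\varepsilon^2\le\varepsilon$, each of these indices satisfies
$$(1-\varepsilon)\tau_G(y_i)\le\mathbb E_g\min\{L_g(y_i)^2,R\}.$$
Integrating (S) over the level sets of $L_g^2$, we obtain
$$(1-10\varepsilon)(1-\varepsilon)\sum_iw_i\tau_G(y_i)\le\mathbb E_g\mathbb E_{P_N^\circ}\min(L_g^2,R)\le\mathbb E_P\tau_G+\frac{2R\varepsilon}{\ell^2}.$$
The claim follows from $R\le C\ell^4$ and $\mathbb E_P\tau_G\le C$. ∎

**Lemma 7.** *Let $U$ and $V$ be real random variables whose distribution functions differ by at most $14\varepsilon$.*

*(i) If both variances are at most $\sigma^2$, then $|\mathbb EU-\mathbb EV|\le C\sigma\sqrt\varepsilon$.*

*(ii) If $\|V\|_{L^q}\le Cq$ for all $q\ge 1$, and $\mathbb EU^2\le\mathbb EV^2+\gamma$ with $\gamma\ge0$, then $|\mathbb EU-\mathbb EV|\le C(\sqrt{\varepsilon\gamma}+\varepsilon\ell)$.*

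*Proof.* Clipping both variables to $[-T,T]$ gives
$$|\mathbb EU-\mathbb EV|\le28\varepsilon T+\mathbb E(|U|-T)_++\mathbb E(|V|-T)_+ .\tag{7}$$

(i) Shift both variables so that $\mathbb EV=0$. Then $|\mathbb EU|\le4\sigma$, since otherwise Chebyshev's inequality would separate the distribution functions by $1/2$. Both second moments are thus at most $17\sigma^2$. Use $(|x|-T)_+\le x^2/T$ and take $T=\sigma/\sqrt\varepsilon$ in (7).

(ii) Take $T=C\ell$ with $\Pr(|V|>T)\le\varepsilon^2$. By Cauchy–Schwarz, $\mathbb E(V^2-T^2)_+$ and $\mathbb E(|V|-T)_+$ are at most $C\varepsilon$. The means of $\min(U^2,T^2)$ and $\min(V^2,T^2)$ differ by at most $28\varepsilon T^2$. Hence
$$\mathbb E(|U|-T)_+^2\le\mathbb E(U^2-T^2)_+\le\gamma+C\varepsilon\ell^2 .$$
Since $\Pr(|U|>T)\le29\varepsilon$, Cauchy–Schwarz bounds the middle term of (7) by $C(\sqrt{\varepsilon\gamma}+\varepsilon\ell)$. ∎

**Lemma 8 (Refinement).** *Assume (S). Let $P_0$ have mean $\nu$ with $\|\nu-\mu\|_a\le1$, and suppose that $|\mathbb E_P\tau_G-\mathbb E_{P_0}\tau_G|\le\gamma$ for all $G\in\mathcal G(a)$. Then*
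$$\|\mathrm{Refine}(a,P_0)-\mu\|_a\le C(\sqrt{\varepsilon\gamma}+\varepsilon\ell).$$

*Proof.* By Lemma 6, the value of the program is at most $\gamma+C\varepsilon\ell^2$. Its solution therefore satisfies $\rho_a\{S_w(\nu)-S_P(\nu)\}\le2\gamma+C\varepsilon\ell^2$. For $h\in\mathcal H(a)$, take $G=hh^\top$ and apply Lemma 7(ii) to the laws of $\langle h,y-\nu\rangle$ under $w$ and under $P$. ∎

**Lemma 9 (Pair weights).** *If $w\in\mathcal W$, then $ww^\top\in\Omega$ and $V_{ww^\top}\preceq S_w(\nu)$ for every $\nu$. Conversely, every $\omega\in\Omega$ with row sums $w$ satisfies $S_w(\mu_w)\preceq2V_\omega$.*

*Proof.* The first claim follows from the definitions and $V_{ww^\top}=S_w(\mu_w)$.

For the second, $Q_{ij}=\omega_{ij}/w_i$ is a Markov kernel on the support of $w$, reversible with respect to $w$. Its rows lie in $\mathcal W$, so any two are within total variation $20\varepsilon\le1/2$. Thus $Q$ contracts the oscillation of every function by a factor of at most $1/2$, and its eigenvalues on mean-zero functions are at most $1/2$. For $f_i=\langle h,y_i\rangle$,
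$$h^\top V_\omega h=\sum_iw_if_i\,(f-Qf)_i\ge\tfrac12\operatorname{Var}_wf .\qquad∎$$

## Appendix E. Proof of Theorem 2

Let $P$ be the law of the clean sign features, and let $\mu$ be its mean. It is $\mathbf 1$-tame by Lemma 4. At most $\varepsilon n\le3\varepsilon N$ pairs are altered. Halfspaces in this feature space have VC dimension at most $p^2$, so (F6) gives (S) with probability at least $1-\beta$. We work on this event.

**Initialization.** Lemmas 5 and 6 with $\nu=\mu$, together with Lemma 9, bound the value of the program in Step 1 by $C$. By the second part of Lemma 9, its solution has $S_w(\mu_w)\preceq CI$. Lemma 7(i) gives $\|\mu_w-\mu\|_2\le C\sqrt\varepsilon$. By (2), the error $\delta=\|\hat\Sigma-\Sigma\|_F$ starts at no more than $C\sqrt\varepsilon$.

**Refinement.** Consider a round of Step 2 in which $\delta$ is below a sufficiently small constant. The arcsine is Lipschitz on $[-1+1/M,1-1/M]$, so $\|\nu-\mu\|_2\le C\delta\le1$. Since $\hat\Sigma\in\mathcal C_M$, the law $P_0$ is also $\mathbf 1$-tame. Data processing and the bounded spectra give
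$$\sum_y\big\{\sqrt{P(y)}-\sqrt{P_0(y)}\big\}^2\le\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\hat\Sigma)\big)\le C\delta^2 .$$
By Cauchy–Schwarz and Lemma 5,
$$|\mathbb E_P\tau_G-\mathbb E_{P_0}\tau_G|\le C\delta\,(\mathbb E_P\tau_G^2+\mathbb E_{P_0}\tau_G^2)^{1/2}\le C\delta .$$
Lemma 8 and (2) bound the next error by
$$C(\sqrt{\varepsilon\delta}+\varepsilon\ell)\le\delta/2+C\varepsilon\ell .$$
The constants are the same in every round. For small $\varepsilon_0$, all iterates therefore stay below the required constant, and $\lceil2\ell\rceil$ rounds give $\delta\le C\varepsilon\ell$.

Part (i) follows from $\|\hat K-K\|_F\le M^2\delta$. Each pair counted in (ii) contributes at least $\theta^2/4$ to $\|\hat K-K\|_F^2$, which proves (ii). The running time was established in Section 5.3. ∎

## Appendix F. Proof of Theorem 3

**Step 1: the good event.** The bins depend on the data, so we need (S) for all choices of bins at once. Consider the sets $\{x:\sum_kh_k(x_k)\le t\}$, where each $h_k$ is a step function with at most $B+3$ pieces. Put $\bar D=p(B+3)$.

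On $n$ points, there are at most $(n+1)^{\bar D}$ ways to place the knots. For each, Sauer's lemma gives at most $(n+1)^{\bar D+1}$ halfspace patterns. By (F6) and the assumed sample size, the clean empirical law is within $\varepsilon/\ell^2$ of the truth on all these sets, with probability at least $1-\beta/2$.

We work on this event and on the event $\|\hat\Sigma-\Sigma\|_F\le C\varepsilon\ell$, which has probability at least $1-\beta/2$ by Theorem 2. The rest of the proof is deterministic. For the realized bins, let $P$ be the true law of the bin features and let $\pi$ be its mean. Then $P$ is $\pi$-tame and (S) holds.

We will repeatedly use the inequality
$$|\langle h,v\rangle|\le\|v\|_\pi\max\Big\{1,\Big(\sum_c\pi_ch_c^2\Big)^{1/2}\Big\}\qquad\text{for }\|h\|_\infty\le1.\tag{8}$$

**Step 2: initialization.** By Lemmas 5 and 6, some $w^\circ\in\mathcal W$ has $\rho_\pi\{S_{w^\circ}(\pi)\}\le C_1$, where $C_1\ge1$ depends only on $M$. We fix $C_0=2C_1$. By (1) and Jensen's inequality, there is $r\ge0$ with
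$$S_{w^\circ}(\pi)\preceq\operatorname{diag}(C_1\pi+r),\qquad\sum_cr_c\le C_1,\qquad\|\mu_{w^\circ}-\pi\|_\pi\le\sqrt{C_1}.$$
Let $A=\{c:\mu_{w^\circ,c}<\pi_c/2\}$ and $m=\sum_{c\in A}\pi_c$. Taking $h=\mathbb 1_A$ in (8) gives $m/2\le\sqrt{C_1}\max(1,\sqrt m)$, so $m\le4C_1$. Since $\pi\le2\mu_{w^\circ}+\pi\mathbb 1_A$, Lemma 9 shows that the program in Step 3 of the algorithm has value at most $C_1+4C_1^2$.

Let $w$ be the row sums of its solution, and put $d=\|\mu_w-\pi\|_\pi$. If $h\in\mathcal H(\pi)$, then its entrywise square is also in $\mathcal H(\pi)$, so $\sum_c\mu_{w,c}h_c^2\le1+d$. As $hh^\top\in\mathcal G(\mathbf 0)$, Lemma 9 gives
$$\operatorname{Var}_w\langle h,y\rangle\le2h^\top V_\omega h\le2C_0(1+d)+C .$$
Lemma 7(i) now yields $d\le C\sqrt{\varepsilon(1+d)}$. Hence $d\le C\sqrt\varepsilon$.

**Step 3: refinement.** Suppose the current estimate has $d=\|\hat\pi-\pi\|_\pi\le e^{-2}$. Applying (8) to entrywise squares shows that
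$$\mathcal H(\pi)\subseteq2\mathcal H(\hat\pi),\qquad\mathcal H(\hat\pi)\subseteq2\mathcal H(\pi).$$
For the second inclusion, take $h\in\mathcal H(\hat\pi)$ and $\sigma^2=\sum_c\pi_ch_c^2$. Then $\sigma^2\le1+d\max(1,\sigma)$, which forces $\sigma\le2$. The two norms thus agree up to a factor of $2$, and $P$ is $\hat\pi$-tame. The reference law $P_0$ has mean $\hat\pi$ and is $\hat\pi$-tame by Lemma 4.

Define continuous marginals $\tilde F$ that give mass $\hat\pi_c$ to each bin $c$. Within the bin, this mass follows the true conditional law if $\pi_c>0$, and the uniform law otherwise. Replacing each test function by its within-bin averages and using Jensen's inequality gives $\Delta(\tilde F,F)\le d$.

The law of the bin features depends on the marginals only through the bin probabilities. So $P_0$ is also their law under $P_{\tilde F,\hat\Sigma}$. Apply Proposition 1 with $\delta=\max(d,\varepsilon)$, and Pinsker's inequality to the two latent Gaussians. This gives
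$$\mathrm{TV}(P,P_0)\le\mathrm{TV}(P_{F,\Sigma},P_{\tilde F,\Sigma})+\mathrm{TV}(P_{\tilde F,\Sigma},P_{\tilde F,\hat\Sigma})\le C(d\sqrt\ell+\varepsilon\ell).\tag{9}$$

Take $\nu=\hat\pi$ and $G\in\mathcal G(\hat\pi)$. By Lemma 5 and Cauchy–Schwarz, truncating $\tau_G$ at $C\ell^2$ changes its mean by at most $C\varepsilon$ under either law. Therefore
$$|\mathbb E_P\tau_G-\mathbb E_{P_0}\tau_G|\le C(d\,\ell^{5/2}+\varepsilon\ell^3).$$
Lemma 8 bounds the next error by
$$C\big(\sqrt{\varepsilon d\,\ell^{5/2}}+\varepsilon\ell^{3/2}\big)\le d/2+C\varepsilon\ell^{5/2}.$$
For small $\varepsilon_0$, all iterates stay below $e^{-2}$. The final estimate and the law $P_0$ that it induces satisfy
$$d\le C\varepsilon\ell^{5/2},\qquad\mathrm{TV}(P,P_0)\le C\varepsilon\ell^3,\tag{10}$$
where the second bound uses (9).

**Step 4: heavy bins have little mass.** Call a bin *heavy* if $\pi_c>8/B$. Let $W$ count the coordinates of an observation that fall in heavy bins, and let $m=\mathbb E_PW$ be the total mass of those bins.

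The clean values on each axis are almost surely distinct, so each bin contains at most $\lceil n/B\rceil\le2n/B$ unaltered observations. There are at most $mB/8$ heavy bins. The sum of $W$ over the unaltered observations is thus at most $nm/4$.

On the other hand, for each $t$, at least $n\{P(W>t)-2\varepsilon\}$ unaltered observations have $W>t$. Integrating over $t$ and using Cauchy–Schwarz,
$$\frac m4\ge m-\int_0^\infty\min\{P(W>t),2\varepsilon\}\,dt\ge m-\sqrt{2\varepsilon\,\mathbb E_PW^2}.$$
By (3), $\mathbb E_PW^2\le m^2+Mm$. For $\varepsilon\le1/32$ this gives
$$m\le4M\varepsilon.\tag{11}$$

**Step 5: proof of (i).** Fix any grid with at most $J$ intervals per axis. It cuts at most $Jp$ bins, and by (11) their total mass is at most $4M\varepsilon+8Jp/B\le C\varepsilon$.

By (10), draws from $P_{F,\Sigma}$ and $\hat P$ can be coupled so that their bin vectors agree except with probability $C\varepsilon\ell^3$. If the bin vectors agree and no coordinate lies in a cut bin, the two draws lie in the same grid cell. This proves (i).

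**Step 6: proof of (ii).** For a bounded bin $c$, let $e_c\in[0,2]$ be the $L^1$ distance between the within-bin law used in $\tilde F$ and the uniform law. Set $e_c=0$ for the unbounded bins, where $\hat\pi_c=0$. If $\log f_k$ has oscillation $o_c$ on bin $c$, then $e_c\le2(1-e^{-o_c})\le2o_c$.

Use Assumption 3 with $\eta=\varepsilon/p$, and split the sum $\sum_c\pi_ce_c$ into three parts.

- Heavy bins contribute at most $8M\varepsilon$, by (11).
- Other bins contained in the central interval $[F_k^{-1}(\eta),F_k^{-1}(1-\eta)]$ of their axis contribute at most $16pJ\log(p/\varepsilon)/B\le16\varepsilon$.
- The remaining bins have mass at most $2\eta+16/B$ on each axis, since at most two of them meet the central interval. They contribute at most $C\varepsilon$.

Thus $\sum_c\pi_ce_c\le C\varepsilon$, and in particular $(e_c/2)_c\in\mathcal H(\pi)$. The $L^1$ distances between $\hat F_k$ and $\tilde F_k$ therefore sum to
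$$\sum_c\hat\pi_ce_c\le C\varepsilon+2d .$$
Together with $\Delta(\tilde F,F)\le d$ and (10), this gives $\Delta(\hat F,F)\le C\varepsilon\ell^{5/2}$. By Proposition 1 and Theorem 2,
$$\mathrm{TV}(P_{F,\Sigma},\hat P)\le\mathrm{TV}(P_{F,\Sigma},P_{\hat F,\Sigma})+\mathrm{TV}\big(\mathcal N(0,\Sigma),\mathcal N(0,\hat\Sigma)\big)\le C\varepsilon\ell^3 .$$
Since $D\le n$, the running time is polynomial in $n$ by Section 5.3. ∎
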